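# Drift-Free Objectives for Nonlinear Multi-View CCA: A Classification and the Exact Limit of Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear multi-view canonical correlation analysis (CCA) with partially observed Gaussian latents, the sum-of-correlations objective (SUMCOR) can score nonlinear features above the true sources. Known guarantees against this *representation drift* need either global dominance, or pairwise dominance together with the overlap ranks. We classify the correlation objectives that never drift. A continuous function of the pairwise canonical correlations is drift-free if and only if it is nondecreasing and ignores, in each view pair, every correlation at or below the square of the largest. One such objective, *floored SUMCOR*, raises these correlations to that square before summing. It needs no overlap ranks, and it recovers the sources precisely when the canonical directions above the floor span each source space. This condition follows from either dominance condition. When it fails, no drift-free objective guarantees recovery, however wide the encoders. Finally, it holds for almost all mixing matrices if and only if the visibility pattern satisfies Hall's marriage condition at every view.

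## 1 Introduction

Multi-view CCA trains one encoder per view so that the outputs are strongly correlated (Kettenring, 1971). For Gaussian sources under unknown invertible observation maps, this can undo the nonlinearities (Han et al., 2026a;b). The obstacle is that a polynomial of a strong source direction may be better correlated than a weak source direction.

Anonymous (2027) shows that partial observability makes this obstacle worse. A polynomial that serves several view pairs can displace a source direction that serves only one, even if each pair is identifiable by itself. That paper calls the effect representation drift and gives three recovery regimes: global dominance, pairwise dominance with known overlap ranks, and enlarged encoders under a compatibility condition. In each regime, an objective is fixed and the model is restricted to suit it. We ask the reverse question: *Which objectives cannot drift in any model, and how much can such an objective recover?*

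We answer it for continuous functions of the pairwise canonical correlations, with no assumption of additivity, symmetry, or smoothness.

- **Recovery without Overlap Ranks.** Replace each canonical correlation $\sigma_k$ in SUMCOR by $\max(\sigma_k,\sigma_1^2)$. The resulting objective never drifts, and it recovers the sources exactly under a condition we call *dominant coverage*. This condition contains the first two regimes above. It also covers models in which all three objectives of Anonymous (2027) drift.
- **Classification.** Every drift-free objective must ignore the correlations below this floor. Hence none recovers more than floored SUMCOR, and extra width does not help any of them.
- **Generic Recovery.** For almost all mixing matrices, the number of lost source directions is the deficiency of a bipartite matching problem. If the latents of each view can be assigned to distinct other views that see them, generic recovery needs no spectral assumption.

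## 2 Related Work

**Identifiability of nonlinear CCA.** Han et al. (2026a) prove two-view affine identifiability when the weakest linear canonical correlation exceeds the square of the strongest. Han et al. (2026b) extend this analysis to correlated subspaces under general loadings. The closest work is Anonymous (2027), whose model and examples we use. These papers impose the squared threshold as a hypothesis on the data. We put it into the objective and prove that every drift-free objective must do so.

**Higher-order modes.** The appearance of polynomials among the leading canonical functions is classical (Lancaster, 1958). In correspondence analysis it is called the horseshoe or Guttman effect (Baccini et al., 1994). Sprekeler et al. (2014) remove nonlinear functions of already extracted sources in slow feature analysis. Klindt et al. (2026) prove exact and approximate linear identifiability under a Gaussian constraint on the representation. Both approaches use more than the canonical correlations of the encoder outputs.

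**Partial observability.** Yao et al. (2024) identify shared latent blocks up to smooth bijections and allow unknown block sizes. Our target is affine recovery of noisy sources. Our generic analysis uses the classical link between matrix rank and bipartite matching (Edmonds, 1967).

## 3 Problem Setup and Preliminaries

**Notation.** We write $x_+=\max(x,0)$, $\|\cdot\|_*$ for the nuclear norm, and $u\otimes v$ for the operator $f\mapsto\langle v,f\rangle u$. Singular values are listed in nonincreasing order and padded with zeros. Arrays are compared entrywise.

### 3.1 Multi-view Model and Spectral Criteria

A *model* has $N\ge2$ views

$$
\mathbf s_i=\mathbf B_i\mathbf P_i\mathbf c+\boldsymbol\epsilon_i,\qquad \mathbf x_i=\mathbf g_i(\mathbf s_i).
$$

The vectors $\mathbf c,\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_N$ are independent and standard Gaussian. The matrix $\mathbf P_i$ selects a set $\mathcal V_i$ of $m_i\ge1$ latent coordinates, $\mathbf B_i\in\mathrm{GL}(m_i)$, and $\mathbf g_i$ is a diffeomorphism onto its image. Every latent in $\mathcal V_i$ is assumed visible in some other view.

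Put $\mathbf W_i=(\mathbf B_i\mathbf B_i^\top+\mathbf I)^{-1/2}$ and $\tilde{\mathbf s}_i=\mathbf W_i\mathbf s_i$. For $i\ne j$, the matrix $\mathbf R_{ij}=\operatorname{Cov}(\tilde{\mathbf s}_i,\tilde{\mathbf s}_j)$ has singular values $1>t_{ij,1}\ge t_{ij,2}\ge\cdots$. Its rank is the *overlap rank* $r_{ij}=|\mathcal V_i\cap\mathcal V_j|$. A pair is *active* if $r_{ij}>0$.

Let $\mathcal F_i$ be the space of centered square-integrable functions of $\mathbf s_i$. Let $\mathcal L_i\subset\mathcal F_i$ be the linear functions, identified with $\mathbb R^{m_i}$ through $\mathbf a\mapsto\mathbf a^\top\tilde{\mathbf s}_i$.

An encoder of *width* $d_i$ is a square-integrable $\mathbf z_i=\mathbf f_i(\mathbf x_i)\in\mathbb R^{d_i}$ with nonsingular covariance. Its centered coordinates span a subspace $\mathcal H_i\subset\mathcal F_i$, with orthogonal projection $\Pi_i$. Since $\mathbf g_i$ is invertible, every $d_i$-dimensional subspace arises in this way. The *readout error* is

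$$
\ell_i:=\min_{\mathbf L,\mathbf b}\ \mathbb E\|\tilde{\mathbf s}_i-\mathbf L\mathbf z_i-\mathbf b\|^2 .
$$

The encoder *recovers* its source if $\ell_i=0$, or equivalently $\mathcal L_i\subseteq\mathcal H_i$. At $d_i=m_i$, this says that $\mathbf z_i$ is an invertible affine function of $\mathbf s_i$.

Let $\mathcal T_{ij}f=\mathbb E[f(\mathbf s_j)\mid\mathbf s_i]$. The canonical correlations $\sigma_{ij,k}$ of $\mathbf z_i$ and $\mathbf z_j$ are the singular values of $\Pi_i\mathcal T_{ij}\Pi_j$. We call the array $\boldsymbol\sigma=(\sigma_{ij,k})$ the *spectrum* of the encoders. The sources themselves have spectrum $\mathbf t=(t_{ij,k})$.

**Definition 1 (Criterion).** Let $\mathfrak S$ be the set of arrays $(\sigma_{e,k})$, indexed by two-element sets $e$ of positive integers and by $k\ge1$, that have entries in $[0,1)$, are nonincreasing in $k$, and have finite support. A *criterion* is a function $F:\mathfrak S\to\mathbb R$ that is continuous on the arrays supported in any fixed finite index set.

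A criterion sees the nonzero canonical correlations of every pair. It is not told the ranks or the dimensions. Examples include SUMCOR, $J_{\rm sum}=\sum_{e,k}\sigma_{e,k}$, the sum of squared correlations, and the log-determinant score $-\sum_{e,k}\log(1-\sigma_{e,k}^2)$. Pair-dependent weights and nonlinear interactions between pairs are allowed.

**Definition 2 (Drift).** A criterion $F$ *drifts* in a model if some encoders of widths $d_i=m_i$ satisfy $F(\boldsymbol\sigma)>F(\mathbf t)$. It is *drift-free* if it drifts in no model.

A constant criterion is drift-free and recovers nothing. The issue is how small the set of maximizers of a drift-free criterion can be.

### 3.2 The Hermite–Mehler Expansion and Known Guarantees

Let $H_p$ be the orthonormal Hermite polynomials. For jointly Gaussian standard variables $y,y'$ with correlation $\rho$,

$$
\mathbb E[H_p(y)H_{p'}(y')]=\rho^p\,\mathbf 1\{p=p'\}. \tag{1}
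$$

Let $u_{ij,k}\in\mathcal L_i$ and $u_{ji,k}\in\mathcal L_j$, for $k\le r_{ij}$, be the unit canonical variates given by a singular value decomposition of $\mathbf R_{ij}$. The Hermite–Mehler expansion (Lancaster, 1958; Han et al., 2026b) gives

$$
\mathcal T_{ij}=\sum_{k\le r_{ij}}t_{ij,k}\,u_{ij,k}\otimes u_{ji,k}+\mathcal T_{ij}^{\perp},\qquad \|\mathcal T_{ij}^\perp\|=t_{ij,1}^2, \tag{2}
$$

where $\mathcal T_{ij}^\perp$ vanishes on $\mathcal L_j$ and has range orthogonal to $\mathcal L_i$.

Set $\mathbf G_i=\sum_{j\ne i}(\mathbf R_{ij}\mathbf R_{ij}^\top)^{1/2}$, $\alpha_i=\lambda_{\min}(\mathbf G_i)$, and $\beta_i=\sum_{j\neq i}t_{ij,1}^2$. Anonymous (2027) proves recovery at $d_i=m_i$ in two cases.

- *Global dominance:* $\alpha_i>\beta_i$ for every view. Then SUMCOR recovers the sources.
- *Pairwise dominance:* $t_{ij,r_{ij}}>t_{ij,1}^2$ for every active pair. Then Top-$r$ SUMCOR, $\sum_{i<j}\sum_{k\le r_{ij}}\sigma_{ij,k}$, recovers the sources, and so does a masked variant. Both must be given the ranks $r_{ij}$.

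Neither condition implies the other.

## 4 Theory

Call an entry of a spectrum *dominant* if $\sigma_{e,k}>\sigma_{e,1}^2$. Let $\boldsymbol\sigma^\flat$ be the array obtained by setting all other entries to zero. Pairwise dominance says that $\mathbf t=\mathbf t^\flat$.

Let $q_{ij}$ be the number of dominant entries of $\mathbf t$ on the pair $\{i,j\}$. A positive leading entry is always dominant, so $1\le q_{ij}\le r_{ij}$ on every active pair.

**Definition 3 (Dominant coverage).** Define

$$
\mathcal D_i:=\operatorname{span}\{u_{ij,k}:j\ne i,\ k\le q_{ij}\},\qquad
\mathbf G_i^+:=\sum_{j\ne i}\sum_{k\le q_{ij}}(t_{ij,k}-t_{ij,1}^2)\,u_{ij,k}\otimes u_{ij,k}.
$$

Let $\alpha_i^+$ be the least eigenvalue of $\mathbf G_i^+$ on $\mathcal L_i$. The model has *dominant coverage* if $\mathcal D_i=\mathcal L_i$, equivalently $\alpha_i^+>0$, for every view.

### 4.1 Floored SUMCOR: Recovery without Overlap Ranks

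For an integer $K\ge1$, define *floored SUMCOR* by

$$
J_K(\boldsymbol\sigma):=\sum_{i<j}\ \sum_{k=1}^K\max\big(\sigma_{ij,k},\,\sigma_{ij,1}^2\big). \tag{3}
$$

The sum runs over all pairs, so the active pairs need not be known. The score of one pair can also be written as

$$
\max_{0\le r\le K}\Big\{\sum_{k\le r}\sigma_k+(K-r)\,\sigma_1^2\Big\}.
$$

It is thus a Top-$r$ score in which the encoders choose $r$ and receive $\sigma_1^2$ for each unused rank. This payment matters. If small correlations were simply discarded, an encoder could gain by weakening $\sigma_1$ slightly, so that a quadratic feature passes the threshold.

**Theorem 4.1 (Maximizers of floored SUMCOR).** *Fix any model and any $K\ge\max_{i\ne j}q_{ij}$. Encoders of arbitrary widths satisfy*

$$
J_K(\mathbf t)-J_K(\boldsymbol\sigma)\ \ge\ \frac12\sum_i\operatorname{tr}\big(\mathbf G_i^+(I-\Pi_i)\big)\ \ge\ \frac12\sum_i\alpha_i^+\ell_i. \tag{4}
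$$

*They attain $J_K(\mathbf t)$ if and only if $\mathcal D_i\subseteq\mathcal H_i$ for all $i$, and in that case $\boldsymbol\sigma^\flat=\mathbf t^\flat$. Consequently, at any widths $d_i\ge m_i$, every maximizer recovers all sources if and only if the model has dominant coverage.*

*Proof sketch.* Split $\mathcal T_{ij}$ into an operator of norm at most $t_{ij,1}^2$ and an excess carried by the dominant linear modes. The sources already collect $t_{ij,1}^2$ from the floor at every position. Only the excess remains to be earned, and nonlinear modes contribute nothing to it. Appendix A gives the full proof. □

When $d_i\ge m_i$, the choice $K=\max_i d_i$ is always valid. Upper bounds on the source dimensions therefore suffice. Any maximizer also reveals the numbers $q_{ij}$, so under pairwise dominance the overlap ranks become an output of the method.

**Proposition 1 (Both dominance conditions are special cases).** *Pairwise dominance implies dominant coverage. So does global dominance, since $\alpha_i^+\ge\alpha_i-\beta_i$.*

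*Proof.* Under pairwise dominance, $\mathcal D_i=\sum_{j\ne i}\operatorname{col}(\mathbf R_{ij})$. The space $\operatorname{col}(\mathbf R_{ij})$ is the image under $\mathbf W_i\mathbf B_i$ of the coordinate subspace on $\mathcal V_i\cap\mathcal V_j$. These sets cover $\mathcal V_i$, so $\mathcal D_i=\mathcal L_i$. For the second claim, taking positive parts of symmetric matrices gives

$$
\mathbf G_i^+=\sum_{j\ne i}\Big((\mathbf R_{ij}\mathbf R_{ij}^\top)^{1/2}-t_{ij,1}^2\mathbf I\Big)_+\ \succeq\ \sum_{j\ne i}\Big((\mathbf R_{ij}\mathbf R_{ij}^\top)^{1/2}-t_{ij,1}^2\mathbf I\Big)=\mathbf G_i-\beta_i\mathbf I.\qquad\square
$$

The display explains the gain. Under global dominance, a view that does not see a source direction counts against that direction. Under dominant coverage it contributes zero, so adding views can only enlarge $\mathcal D_i$.

### 4.2 Drift-Free Criteria: Classification and Limits

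The floor is forced by drift-freeness.

**Theorem 4.2 (Classification of drift-free criteria).** *For a criterion $F$, the following are equivalent.*

*(a) $F$ is drift-free.*

*(b) $F$ is nondecreasing and drifts in no pairwise dominant model.*

*(c) $F$ is nondecreasing and $F(\boldsymbol\sigma)=F(\boldsymbol\sigma^\flat)$ for every $\boldsymbol\sigma\in\mathfrak S$.*

*If these hold, then $F(\boldsymbol\sigma)\le F(\mathbf t)$ in every model and at all widths, with equality whenever $\mathcal D_i\subseteq\mathcal H_i$ for all $i$.*

*Proof sketch.* Given a spare coordinate, a quadratic feature adds the correlation $t_1^2$ to a pair. A criterion that does not drift cannot reward this. The enlarged spectrum is itself a limit of source spectra of other pairwise dominant models, and in those models the quadratic feature is available again. Repeating the step shows that no number of correlations at or below $t_1^2$ can be rewarded. A weakly coupled auxiliary view supplies the spare coordinates. Appendix B gives the full proof. □

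**Corollary 1 (Exact limit of drift-free recovery).** *Let $J_\infty:=\sum_{K\ge1}2^{-K}J_K$. This criterion is drift-free. In every model and at all widths $d_i\ge m_i$:*

1. *Its maximizers are exactly the encoders with $\mathcal D_i\subseteq\mathcal H_i$ for all $i$. Each of them maximizes every other drift-free criterion.*
2. *One of these maximizers has each $\mathbf z_i$ independent of the source directions in $\mathcal L_i\cap\mathcal D_i^\perp$.*

Thus one parameter-free criterion is optimal among all drift-free criteria, in all models at once. Outside dominant coverage, even a nonlinear readout of $\mathbf z_i$ can fail.

The third regime of Anonymous (2027) does benefit from width. Its main example is *Setup C*, with visibility sets $\{1,2,3\}$, $\{1,2,4\}$, and $\{1,3,4\}$. Up to rotations, each view has one whitened coordinate $\zeta_i$ for latent 1, with correlation $0.6$ on every pair. Each other latent gives correlation $0.2$ on the single pair that sees it. SUMCOR recovers these sources at width six. No criterion combines this behavior with the second regime, even if it is allowed to be non-monotone.

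**Corollary 2 (The second and third regimes cannot be merged).** *Suppose a criterion drifts in no pairwise dominant model. Then in Setup C, at all widths, it has a maximizer in which each $\mathbf z_i$ is a function of $\zeta_i$ alone.*

**Remark 1 (A strictly increasing variant).** Drift-free criteria are flat in the correlations below the floor, which may hinder local optimization. At $d_i=m_i$, Equation 19 of Anonymous (2027), whose derivation uses no dominance, states that $J_{\rm sum}(\mathbf t)-J_{\rm sum}(\boldsymbol\sigma)\ge\frac12\sum_i(\alpha_i-\beta_i)\ell_i$. Combining this with (4), the strictly increasing criterion $J_K+\lambda J_{\rm sum}$ recovers the sources whenever $\alpha_i^++\lambda(\alpha_i-\beta_i)>0$ for all $i$. Under dominant coverage, this holds for all sufficiently small $\lambda>0$.

### 4.3 Generic Mixing: Recovery from the Visibility Pattern

Each active pair contributes at least its leading direction to $\mathcal D_i$. Under generic mixing, these contributions are as independent as the visibility sets allow. For $S\subseteq\mathcal V_i$, let

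$$
\mathcal N_i(S):=\{j\ne i:\mathcal V_j\cap S\ne\emptyset\}.
$$

**Theorem 4.3 (Generic recovery and Hall's condition).** *Fix the visibility sets. For Lebesgue-almost every $(\mathbf B_1,\dots,\mathbf B_N)$ and every view $i$,*

$$
m_i-\dim\mathcal D_i=\max_{S\subseteq\mathcal V_i}\Big(|S|-\sum_{j\in\mathcal N_i(S)}q_{ij}\Big). \tag{5}
$$

*Dominant coverage holds for almost all mixing matrices if and only if*

$$
|\mathcal N_i(S)|\ge|S|\qquad\text{for all }i\text{ and all }S\subseteq\mathcal V_i. \tag{6}
$$

*If (6) fails, then dominant coverage fails on a nonempty open set of mixing matrices.*

*Proof sketch.* In latent coordinates, the pair $\{i,j\}$ contributes $q_{ij}$ vectors supported on $\mathcal V_i\cap\mathcal V_j$. With $\mathbf B_i$ fixed, their span is moved by $\mathbf B_j$ alone. The generic dimension of the total span is therefore the size of a maximum matching. Appendix C gives the full proof. □

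By Hall's theorem, (6) says that the latents of each view can be assigned to distinct other views that see them. It holds, for example, if each latent of each view $i$ is seen by at least $m_i$ other views. For such patterns, floored SUMCOR recovers almost every model at the minimum width, however unequal its correlations are.

## 5 Numerical Examples

We compare exact population values. No networks were trained. Setup B of Anonymous (2027) is Setup C with $0.2$ replaced by $0.45$. We add a new *Setup C′*, which extends Setup C by three scalar views that see latents 2, 3, and 4 respectively, each with loading $1/\sqrt{79}$. This creates six rank-one pairs with correlation $0.05$.

The drifted encoders use $(H_1,H_2,H_3)(\zeta_i)$ in views 1–3 and the source in each scalar view. Each entry below shows *source score / drifted score*.

| Setup | Pairwise dominance | Global dominance | Dominant coverage | SUMCOR | Top-$r$ | Floored $J_3$ |
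|---|---|---|---|---|---|---|
| B | yes | no | yes | 3.15 / 3.528 | 3.15 / 2.88 | 4.23 / 3.96 |
| C | no | no | no | 2.40 / 3.528 | 2.40 / 2.88 | 3.96 / 3.96 |
| C′ | no | no | yes | 2.70 / 3.528 | 2.70 / 2.88 | 4.29 / 3.96 |

**Sharpness of the error bound.** In Setup B, $\alpha_i^+=0.09$ and the drifted encoders have $\ell_i=2$. Both sides of (4) equal $0.27$.

**Recovery beyond both dominance conditions.** In Setup C′, SUMCOR drifts, and Top-$r$ drifts even with the true ranks. Masked SUMCOR also drifts: it is bounded above by Top-$r$, and it attains $2.88$ by selecting the first two drifted coordinates. Floored SUMCOR recovers all six sources.

**The generic three-view pattern.** For the visibility sets of Setups B and C, (5) vanishes at a view exactly when its two pairs have $q_{ij}+q_{ik}\ge3$. Under generic mixing, drift-free recovery is therefore possible exactly when at least two of the three pairs satisfy $t_2>t_1^2$.

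## 6 Discussion

Among criteria built from pairwise canonical correlations, immunity to drift requires ignoring the correlations at or below $\sigma_1^2$. The directions above that floor can all be recovered, with no rank information and no extra width.

The results concern population global optima. The classification covers the criteria of Definition 1, and Appendix B.3 extends it to pairwise sums tuned to one fixed dimension. It places no limit on methods that use the full joint covariance, higher moments, or distributional constraints. A criterion that drifts in some models may also recover particular models outside dominant coverage.

**Future Work.** It remains open whether gradient methods reach the optima of the variant in Remark 1, and how many samples suffice to control the gap in (4).

## A Floored SUMCOR: Proof of Recovery

*Proof of Theorem 4.1.* Inactive pairs are independent and contribute zero. Fix an active pair, drop its subscript, and write $u_k=u_{ij,k}$, $v_k=u_{ji,k}$, and $\theta=t_1^2$.

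**Step 1: Splitting at the floor.** We use the splitting familiar from the variational formula for Ky Fan norms (Bhatia, 1997). Put

$$
\mathcal T^+:=\sum_{k\le q}(t_k-\theta)\,u_k\otimes v_k .
$$

By (2), $\mathcal T-\mathcal T^+$ is the orthogonal sum of $\mathcal T^\perp$ and a linear block with singular values $\min(t_k,\theta)$. Its norm is therefore at most $\theta$. Weyl's inequality gives

$$
\sigma_k\le\theta+\sigma_k(\Pi_i\mathcal T^+\Pi_j).
$$

Also $\sigma_1\le\|\mathcal T\|=t_1$, so $\sigma_1^2\le\theta$. Hence

$$
\sum_{k=1}^K\max(\sigma_k,\sigma_1^2)\le K\theta+\|\Pi_i\mathcal T^+\Pi_j\|_* .
$$

**Step 2: Bounding the excess.** As in Lemma 4 of Anonymous (2027), the triangle inequality and $2ab\le a^2+b^2$ give

$$
\|\Pi_i\mathcal T^+\Pi_j\|_*\le\frac12\sum_{k\le q}(t_k-\theta)\big(\|\Pi_iu_k\|^2+\|\Pi_jv_k\|^2\big).
$$

Since $K\ge q$, the sources score $K\theta+\sum_{k\le q}(t_k-\theta)$ on this pair. The encoders fall short of that score by at least

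$$
\frac12\sum_{k\le q}(t_k-\theta)\big(\|(I-\Pi_i)u_k\|^2+\|(I-\Pi_j)v_k\|^2\big). \tag{7}
$$

Summing over pairs proves the first inequality in (4). The compression of $I-\Pi_i$ to $\mathcal L_i$ is positive semidefinite with trace $\ell_i$, which proves the second.

**Step 3: The equality case.** If $J_K(\boldsymbol\sigma)=J_K(\mathbf t)$, then (7) vanishes on every pair. Its weights are positive, so $\mathcal D_i\subseteq\mathcal H_i$ for all $i$.

Conversely, assume these inclusions. Then $\Pi_i\mathcal T\Pi_j$ is the orthogonal sum of $\sum_{k\le q}t_k\,u_k\otimes v_k$ and an operator of norm at most $\theta$. Thus $\sigma_k=t_k$ for $k\le q$, and $\sigma_k\le\theta=\sigma_1^2$ for $k>q$. This gives $\boldsymbol\sigma^\flat=\mathbf t^\flat$ and $J_K(\boldsymbol\sigma)=J_K(\mathbf t)$.

**Step 4: Recovery.** If $d_i\ge m_i$, the inclusions are feasible, so they describe all maximizers. Under dominant coverage they read $\mathcal L_i\subseteq\mathcal H_i$. In any model, choose a unit vector $w_i\in\mathcal D_i$ and set

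$$
\mathcal H_i=\mathcal D_i\oplus\operatorname{span}\{H_p(w_i):2\le p\le d_i-\dim\mathcal D_i+1\}. \tag{8}
$$

This collection is a maximizer. Its features in view $i$ are functions of the Gaussian variables in $\mathcal D_i$, so they are independent of $\mathcal L_i\cap\mathcal D_i^\perp$. Recovery therefore fails whenever $\mathcal D_i\ne\mathcal L_i$. □

**Beyond Gaussian sources.** Steps 1–3 use only (2). Suppose that decomposition holds with $\|\mathcal T_{ij}^\perp\|\le\psi(t_{ij,1})$, where $\psi$ is nondecreasing, $\psi(0)=0$, and $\psi(t)<t$ for $t>0$. Then (4) and its equality case hold with the square replaced by $\psi$ in (3) and in the definitions of $q_{ij}$, $\boldsymbol\sigma^\flat$, and $\mathbf G_i^+$.

## B Drift-Free Criteria: Proof of the Classification

### B.1 Realizing and repeating a quadratic mode

For $\mathbf t\in\mathfrak S$ and $p\ge0$, let $\mathbf t^{[p]}$ be the array obtained by inserting $p$ additional entries $t_{e,1}^2$ into the list of each pair $e$ and sorting. Then $\mathbf t=\mathbf t^{[0]}\le\mathbf t^{[1]}\le\cdots$.

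**Lemma 1 (One quadratic mode).** *Let $F$ be a criterion and let $\mathbf t\in\mathfrak S$. Assume either that $F$ is drift-free, or that $\mathbf t=\mathbf t^\flat$ and $F$ drifts in no pairwise dominant model. Then $F(\boldsymbol\sigma)\le F(\mathbf t)$ for every $\boldsymbol\sigma\in\mathfrak S$ with $\boldsymbol\sigma\le\mathbf t^{[1]}$.*

*Proof.* Choose $N\ge2$ such that $\mathbf t$ is supported on pairs in $\{1,\dots,N\}$.

**Step 1: A model with spare coordinates.** For $0<\varepsilon<1$, extend $\mathbf t$ to an array $\mathbf t^\varepsilon$ by placing $N-1$ entries equal to $\varepsilon$ on each pair $\{i,N+1\}$ with $i\le N$.

For each positive entry $t$ of $\mathbf t^\varepsilon$, create one latent seen only by the two views of its pair. Take every $\mathbf B_i$ diagonal, and give this latent the loading $\sqrt{t/(1-t)}$ in both views. The two resulting whitened coordinates have correlation $t$, and coordinates belonging to different latents are independent.

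This is a model with $N+1$ views and source spectrum $\mathbf t^\varepsilon$. If $\mathbf t=\mathbf t^\flat$, it is pairwise dominant, because $\varepsilon>\varepsilon^2$. Under either hypothesis, $F$ does not drift in it.

**Step 2: Features with spectrum $\mathbf t^{[1]}$.** Consider a pair $e=\{i,j\}$ on which $\mathbf t$ is nonzero. In both views, take the whitened coordinates belonging to $e$, together with $H_2$ of the leading one. Order these matched features as $(a_i^{e,k},a_j^{e,k})$ by decreasing correlation.

By (1), the features of each view are orthonormal, $\mathbb E[a_i^{e,k}a_j^{e,k}]=t^{[1]}_{e,k}$, and all other cross-view correlations vanish. View $i\le N$ uses at most $m_i$ features, since it omits its $N-1$ auxiliary coordinates and adds at most $N-1$ quadratics. View $N+1$ uses none.

**Step 3: Attenuation and padding.** Fix a whitened coordinate $y_i$ in each view. The *fillers* of view $i$ are the functions $H_p(y_i)$ with $p\ge3$ and $p\equiv i\pmod{N+1}$. By (1), they form an infinite orthonormal family that is uncorrelated with all features of Step 2 and with the fillers of other views.

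For each matched pair with $i<j$, put $\gamma=\sigma_{e,k}/t^{[1]}_{e,k}\in[0,1]$. Replace $a_i^{e,k}$ by

$$
\gamma\,a_i^{e,k}+\sqrt{1-\gamma^2}\,w,
$$

where $w$ is a filler of view $i$ not used before. Complete every view to width $m_i$ with further unused fillers. The resulting encoders are whitened and have spectrum exactly $\boldsymbol\sigma$.

Since $F$ does not drift, $F(\boldsymbol\sigma)\le F(\mathbf t^\varepsilon)$. The support of $\mathbf t^\varepsilon$ does not depend on $\varepsilon$, so letting $\varepsilon\downarrow0$ proves the claim. □

**Lemma 2 (Arbitrarily many quadratic modes).** *Suppose $F$ drifts in no pairwise dominant model, and let $\mathbf t=\mathbf t^\flat$. If $\boldsymbol\sigma\le\mathbf t^{[p]}$ for some $p$, then $F(\boldsymbol\sigma)\le F(\mathbf t)$.*

*Proof.* Fix $p\ge0$. Form $\mathbf a_\delta$ from $\mathbf t$ by appending $p$ entries $t_{e,1}^2+\delta$ to the positive entries of each pair with $t_{e,1}>0$. For small $\delta>0$, this array is sorted, has the same leading entries as $\mathbf t$, and satisfies $\mathbf a_\delta=\mathbf a_\delta^\flat$. Moreover, $\mathbf t^{[p+1]}\le\mathbf a_\delta^{[1]}$.

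Lemma 1 gives $F(\boldsymbol\sigma)\le F(\mathbf a_\delta)$ for all $\boldsymbol\sigma\le\mathbf t^{[p+1]}$. Letting $\delta\downarrow0$ yields

$$
F(\boldsymbol\sigma)\le F(\mathbf t^{[p]})\qquad\text{whenever }\boldsymbol\sigma\le\mathbf t^{[p+1]}.
$$

Taking $\boldsymbol\sigma=\mathbf t^{[p+1]}$ shows that $F(\mathbf t^{[p]})$ is nonincreasing in $p$. Hence every $\boldsymbol\sigma\le\mathbf t^{[p]}\le\mathbf t^{[p+1]}$ satisfies $F(\boldsymbol\sigma)\le F(\mathbf t^{[p]})\le F(\mathbf t)$. □

### B.2 Proof of the theorem and its corollaries

In any model, compression cannot increase singular values, so (2) gives $\sigma_{e,k}\le\max(t_{e,k},t_{e,1}^2)$. Since $\boldsymbol\sigma$ has finite support, encoders of any widths satisfy

$$
\boldsymbol\sigma\le(\mathbf t^\flat)^{[p]}\qquad\text{for some }p. \tag{9}
$$

*Proof of Theorem 4.2.*

**(a) implies (b).** If $\boldsymbol\sigma\le\mathbf t$, then $\boldsymbol\sigma\le\mathbf t^{[1]}$, and Lemma 1 gives $F(\boldsymbol\sigma)\le F(\mathbf t)$. So $F$ is nondecreasing. The rest of (b) is a special case of (a).

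**(b) implies (c).** The array $\boldsymbol\sigma^\flat$ has the same leading entries as $\boldsymbol\sigma$. Hence $(\boldsymbol\sigma^\flat)^\flat=\boldsymbol\sigma^\flat$, and $\boldsymbol\sigma^\flat\le\boldsymbol\sigma\le(\boldsymbol\sigma^\flat)^{[p]}$ for large $p$. Monotonicity gives $F(\boldsymbol\sigma^\flat)\le F(\boldsymbol\sigma)$, and Lemma 2 gives the reverse inequality.

**(c) implies (a) and the final claim.** The entries inserted into $\mathbf t^\flat$ are not dominant. By (9) and (c),

$$
F(\boldsymbol\sigma)\le F\big((\mathbf t^\flat)^{[p]}\big)=F(\mathbf t^\flat)=F(\mathbf t)
$$

in every model and at all widths. If $\mathcal D_i\subseteq\mathcal H_i$ for all $i$, then $\boldsymbol\sigma^\flat=\mathbf t^\flat$ by Theorem 4.1, so equality holds. □

*Proof of Corollary 1.* Each pair contributes at most $K$ to $J_K$. The series for $J_\infty$ thus converges uniformly on arrays with a fixed finite support, and $J_\infty$ is a criterion. Every $J_K$ satisfies (c), so $J_\infty$ does too.

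By Theorem 4.2, encoders with $\mathcal D_i\subseteq\mathcal H_i$ for all $i$ maximize every drift-free criterion, including $J_\infty$ and each $J_K$. By Theorem 4.1, all other encoders lose strictly in the terms with $K\ge\max q_{ij}$. This proves the first claim. The encoders (8) prove the second. □

*Proof of Corollary 2.* In Setup C, $0.2<0.6^2$, so $\mathbf t^\flat$ has the single entry $0.6$ on each pair. By (9) and Lemma 2, no encoders score more than $F(\mathbf t^\flat)$. Let view $i$ use $\zeta_i$ and $d_i-1$ of the functions $H_p(\zeta_i)$ with $p\ge3$ and $p\equiv i\pmod3$. By (1), these encoders have spectrum $\mathbf t^\flat$, so they are a maximizer. □

### B.3 Pairwise sums at a fixed dimension

Knowing the dimension does not help an objective that sums over pairs. Let $f$ be continuous on the nonincreasing vectors in $[0,1)^d$. Suppose $\sum_{i<j}f(\boldsymbol\sigma_{ij})$ drifts in no model whose sources all have dimension $d$.

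Given a vector $\mathbf t$, replace its zeros by a small $\varepsilon>0$. Apply the construction of Lemma 1 to two views, with no auxiliary view, and keep only the $d$ strongest matched features. Letting $\varepsilon\downarrow0$ gives $f(\boldsymbol\sigma)\le f(\mathbf t)$ for every $d$-vector $\boldsymbol\sigma\le\mathbf t^{[1]}$. The proofs of Lemma 2 and Theorem 4.2 then apply with all lists cut to length $d$. Thus $f$ is nondecreasing and $f(\boldsymbol\sigma)=f(\boldsymbol\sigma^\flat)$.

## C Generic Mixing: Proof of the Matching Formula

*Proof of Theorem 4.3.* For each view $l$, put

$$
\mathbf Z_l:=\mathbf W_l\mathbf B_l,\qquad \mathbf M_l:=\mathbf Z_l^\top\mathbf Z_l=\mathbf I-(\mathbf I+\mathbf B_l^\top\mathbf B_l)^{-1}.
$$

Index $\mathbf M_l$ by $\mathcal V_l$, and write $\mathbf M_l[A]$ for its principal submatrix on a set $A$. Fix a view $i$.

**Step 1: Canonical directions in latent coordinates.** For an active pair $\{i,j\}$, let $A_j=\mathcal V_i\cap\mathcal V_j$, and let $\mathbf E_j:\mathbb R^{A_j}\to\mathbb R^{\mathcal V_i}$ pad with zeros. Define

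$$
\mathbf U_j:=\mathbf Z_i\mathbf E_j\mathbf M_i[A_j]^{-1/2},\qquad
\mathbf X_j:=\mathbf M_i[A_j]^{1/2}\,\mathbf M_j[A_j]\,\mathbf M_i[A_j]^{1/2}.
$$

Then $\mathbf U_j$ has orthonormal columns, and

$$
\mathbf R_{ij}\mathbf R_{ij}^\top=\mathbf Z_i\mathbf E_j\,\mathbf M_j[A_j]\,\mathbf E_j^\top\mathbf Z_i^\top=\mathbf U_j\mathbf X_j\mathbf U_j^\top .
$$

So we may take $u_{ij,k}=\mathbf U_j\mathbf y_{j,k}$, where the $\mathbf y_{j,k}$ are orthonormal eigenvectors of $\mathbf X_j$ in order of decreasing eigenvalue.

For a tuple $\mathbf n=(n_j)$ with $1\le n_j\le r_{ij}$, let $\mathbf Y(\mathbf n)$ be the matrix with columns $\mathbf E_j\mathbf M_i[A_j]^{-1/2}\mathbf y_{j,k}$ for $k\le n_j$. Since $\mathbf Z_i$ is invertible, $\dim\mathcal D_i=\operatorname{rank}\mathbf Y(\mathbf n)$ at $n_j=q_{ij}$.

**Step 2: Rank and matchings.** Form the bipartite graph that joins row $v\in\mathcal V_i$ to column $(j,k)$ when $v\in A_j$. Let $\nu(\mathbf n)$ be the size of a maximum matching. Entries of $\mathbf Y(\mathbf n)$ outside this graph are zero.

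Treat the remaining entries as indeterminates. A minor is then a nonzero polynomial exactly when its rows and columns can be perfectly matched (Edmonds, 1967). Every matrix with this zero pattern therefore has rank at most $\nu(\mathbf n)$. Equality holds almost surely if the free entries have a joint density.

By the deficiency form of Hall's theorem (Ore, 1955), the number of rows missed by a maximum matching is the largest excess of a row set over its number of neighbors:

$$
m_i-\nu(\mathbf n)=\max_{S\subseteq\mathcal V_i}\Big(|S|-\sum_{j\in\mathcal N_i(S)}n_j\Big). \tag{10}
$$

In particular, (5) holds with $\ge$ for all mixing matrices.

**Step 3: Generic equality.** Give all mixing matrices independent standard Gaussian entries. This law has the same null sets as Lebesgue measure. Condition on $\mathbf B_i$.

The Wishart matrix $\mathbf B_j^\top\mathbf B_j$ has a density on the symmetric matrices. So does its diffeomorphic image $\mathbf M_j$. Hence so do the marginal $\mathbf M_j[A_j]$ and its invertible linear image $\mathbf X_j$. The matrices $\mathbf X_j$ are conditionally independent.

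Their joint law is therefore absolutely continuous with respect to that of independent matrices from the Gaussian orthogonal ensemble. Such a matrix has simple eigenvalues almost surely. By orthogonal invariance, the span of its $n_j$ leading eigenvectors has the same law as the column span of a standard Gaussian matrix $\boldsymbol\Gamma_j\in\mathbb R^{A_j\times n_j}$.

The rank of $\mathbf Y(\mathbf n)$ depends only on these spans. The matrix with column blocks $\mathbf E_j\mathbf M_i[A_j]^{-1/2}\boldsymbol\Gamma_j$, for independent $\boldsymbol\Gamma_j$, has a joint density on its free entries. By Step 2 and absolute continuity, $\operatorname{rank}\mathbf Y(\mathbf n)=\nu(\mathbf n)$ almost surely.

There are finitely many tuples $\mathbf n$. The equality thus holds almost surely for all of them at once, including the realized tuple $(q_{ij})_j$. With (10), this proves (5).

**Step 4: Hall's condition.** Suppose (6) holds. Since $q_{ij}\ge1$ on active pairs, the right side of (5) is zero. Dominant coverage then holds almost everywhere.

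Suppose instead that $|\mathcal N_i(S)|<|S|$ for some $i$ and $S$. Choose diagonal mixing matrices with $\mathbf M_l=\operatorname{diag}(2^{-3^v})_{v\in\mathcal V_l}$ for every view $l$. The canonical correlations of a pair are then the numbers $2^{-3^v}$, with $v$ ranging over its shared latents. Thus $t_2\le t_1^3<t_1^2$ on every active pair.

The inequality $t_2<t_1^2$ persists on an open neighborhood of these mixing matrices. Throughout that neighborhood, $q_{ij}=1$ on every active pair, and Step 2 gives

$$
m_i-\dim\mathcal D_i\ge|S|-|\mathcal N_i(S)|>0 .\qquad\square
$$
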